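# Balls as intersections of polytopes with few vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two of the linear programs of Eaves and Freund for optimal scaling accept a set given as an intersection of convex hulls. We ask how long such a description of a ball must be. For every $n\ge2$ and every $\varepsilon$ below an absolute constant, the least total number of vertices of polytopes whose intersection approximates the ball in $\mathbb R^n$ within a factor $1+\varepsilon$ is
$$n\left(1+\frac1{\varepsilon\sqrt n}\right)^{\Theta(\sqrt n)}.$$
If the number $k\ge2$ of polytopes is fixed, every factor above $\sqrt{k/(k-1)}$ is achieved with $O(n)$ vertices, while every fixed factor below it requires exponentially many.

*Key words:* Balls, Polyhedra, Cells, Approximation, Optimal Scaling, Kashin's Theorem.

## 1. Introduction

Eaves and Freund [9] call a polyhedron an H-cell if it is given by inequalities, and a W-cell if it is given by generating points and rays. They show that the optimal meet problem is a linear program when all its sets are intersections of such cells. The same holds for optimal containment of W-cells in such an intersection. Their linear programs for these cases do not admit balls, so it is natural to ask what it costs to convert a ball into a set that they do admit.

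The *size* of a cell is the number of inequalities, or of points and rays, in its description. Let $B$ be the unit ball of $\mathbb R^n$. A *$\rho$-substitute* is a finite intersection $\mathcal Y$ of H- and W-cells with $B\subseteq\mathcal Y\subseteq\rho B$. Its size is the sum of the sizes of its cells. We study two problems.

**Optimal size problem (OSP).** Find the least size $s(n,\varepsilon)$ of a $(1+\varepsilon)$-substitute.

**Optimal ratio problem (ORP).** For fixed $k$, find how small $\rho$ can be for a $\rho$-substitute made of $k$ W-cells of size subexponential in $n$.

**Theorem 1.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$n\left(1+\frac1{\varepsilon\sqrt n}\right)^{c\sqrt n}\le s(n,\varepsilon)\le n\left(1+\frac1{\varepsilon\sqrt n}\right)^{C\sqrt n}.$$
*The upper bound uses only bounded W-cells.*

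Within this range, $s(n,\varepsilon)=n\,e^{\Theta(1/\varepsilon)}$ when $\varepsilon\ge n^{-1/2}$, and $s(n,\varepsilon)=(1/\varepsilon)^{\Theta(\sqrt n)}$ when $\varepsilon\le1/n$.

**Theorem 1.2.** *Let $k\ge2$.*

(i) *If $n\ge2k$ and a $\rho$-substitute consists of $k$ W-cells of size at most $N$, then*
$$\frac1\rho\le\sqrt{1-\frac1k}+\sqrt{\frac{8\ln N}{n}}.$$

(ii) *If $\rho>\sqrt{k/(k-1)}$, then in every dimension there is a $\rho$-substitute consisting of $k$ bounded W-cells of size at most $C(k,\rho)\,n$.*

A single cell needs size at least $(2\varepsilon)^{-(n-1)/2}$, and this exponent is sharp; see Dudley [8]. The closest predecessor of our results is the theorem of Kashin [13], by which two rotated cross-polytopes form a $\rho$-substitute for some absolute constant $\rho$. Theorem 1.2 shows that the limiting constant for two arbitrary polytopes of linear size is $\sqrt2$. Averages and intersections of rotations of a given body are studied in [3, 10, 15]. We know of no earlier solution of either problem in which the polytopes may be chosen freely.

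The order $e^{\Theta(\sqrt n)}$ is known for a single polytope under other measures of error. De, Nadimpalli and Servedio [6] obtain it for facets and constant error in Gaussian measure. Gorodzha, Hoehner and Kur [11] obtain it for vertices and constant relative error in volume. Neither measure gives the two inclusions that a scaling problem requires.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\sigma$ for the uniform probability on the unit sphere $S$. The gauge of a convex set $Q$ with $0$ in its interior is $\|\cdot\|_Q$. The gauge of an intersection is the maximum of the gauges.

We use three standard facts; see [16] for the last two.

* A cap of angular radius $\alpha\le\pi/2$ has measure at most $\frac12\sin^{n-1}\alpha$.
* A $\delta$-separated subset of a ball of radius $r$ in $\mathbb R^m$ has at most $(1+2r/\delta)^m$ points.
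* If $\sigma(A)\ge\frac12$, the points of $S$ farther than $\delta$ from $A$ have measure at most $2e^{-n\delta^2/4}$.

If $K$ is a cone, $\Pi$ an orthogonal projection and $\beta>0$, polar coordinates give
$$\int_K e^{-(\|g\|^2+(\beta-1)\|\Pi g\|^2)/2}\,dg=(2\pi)^{n/2}\int_{K\cap S}\bigl(1+(\beta-1)\|\Pi u\|^2\bigr)^{-n/2}d\sigma(u).\tag{2.1}$$
Take $K=\mathbb R^n$ and $\beta=r^{-2}\ge1$. For a subspace $E$ of dimension $m\le n/2$ this yields
$$\sigma\{u:\operatorname{dist}(u,E)\le r\}\le2^{n/2}r^{n-m}\le(2r)^{n/2}.\tag{2.2}$$

**Lemma 2.1** (Removal of rays). *If W-cells form a $\rho$-substitute and $\rho'>\rho$, they can be replaced by bounded W-cells of the same sizes that form a $\rho'$-substitute.*

*Proof.* Let $Q\supseteq B$ have points $a_i$ and rays $r_j$. Since $Q\cap[-1,1]^n$ is a polytope, there is an $M$ such that every $x\in B$ has a representation $\sum\lambda_ia_i+\sum\mu_jr_j$ with $\lambda,\mu\ge0$, $\sum\lambda_i=1$ and $\sum\mu_j\le M$. The polytope $Q_T=\operatorname{conv}\{a_i,Tr_j\}$ contains $x/(1+\sum\mu_j/T)$. It therefore contains $0$, and hence $B/(1+M/T)$. Also $Q_T\subseteq Q$, because $0\in Q$. Replace $Q$ by $(1+M/T)Q_T$ with $T$ large. ∎

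**Lemma 2.2** (Gaussian comparison). *Let $\zeta\in\mathbb R^n$ have independent coordinates with density $e^{-(t+1)}$ on $t\ge-1$. Let $M$ be nonsingular and $\Sigma=MM^T$. Then, for every $y$,*
$$\mathbb E\,e^{-\|M\zeta-y\|^2/2}\le\det(I+\Sigma/8)^{-1/2},\qquad \mathbb E\,e^{-\|M\zeta\|^2/2}\ge\det(I+8\Sigma)^{-1/2}.$$

*Proof.* The first expectation is the integral of a product of nonnegative functions of linear forms. By Brascamp, Lieb and Luttinger [4], such an integral does not decrease when each function is replaced by its symmetric decreasing rearrangement. This removes $y$ and changes the densities to $e^{-2|t|}$.

Next we use a peakedness comparison, as in Kanter [12]. The density $e^{-\pi t^2}$ is at least $e^{-2|t|}$ exactly when $|t|\le2/\pi$. It therefore gives at least as large a mean to every even function that decreases in $|t|$. Marginals of log-concave functions are log-concave [19], so integrating out all coordinates but one leaves such a function. Replacing the densities by $e^{-\pi t^2}$ one at a time gives the bound $\det(I+\Sigma/2\pi)^{-1/2}$, which suffices.

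For the second inequality put $X=M\zeta$, which has mean $0$ and covariance $\Sigma$. The function $f(x)=\mathbb E\,e^{-\|X-x\|^2/2}$ is log-concave, so $\ln f(0)\ge\mathbb E\ln f(X)$.

Let $G$ be an independent standard Gaussian vector with density $\varphi$, and let $Y=X+G$ have density $\psi$. Given $Y$, let $X'$ be a conditionally independent copy of $X$. Its conditional density with respect to the law of $X$ is $\varphi(Y-x')/\psi(Y)$. Thus
$$f(X)=\mathbb E\left[e^{-\|X'-X\|^2/2}\,\frac{\psi(Y)}{\varphi(Y-X')}\;\middle|\;X,Y\right].$$
The pair $(X',Y)$ has the same law as $(X,Y)$. Writing $h$ for entropy, Jensen's inequality gives
$$\mathbb E\ln f(X)\ge-\mathbb E\|X-\mathbb E[X|Y]\|^2-\bigl(h(Y)-h(G)\bigr).$$
The mean square error is at most that of the best linear estimate, which is $\operatorname{tr}\Sigma(I+\Sigma)^{-1}$. Gaussians maximize entropy for given covariance, so $h(Y)-h(G)\le\frac12\ln\det(I+\Sigma)$. Finally, convexity of the exponential gives $(1+t)e^{2t/(1+t)}\le1+e^2t\le1+8t$ for each eigenvalue $t$ of $\Sigma$. ∎

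**Lemma 2.3** (Choice of columns). *Let $V$ be an $n\times n$ matrix and put $W=V^TV$. Suppose $W\mathbf 1=\mathbf 1$, and put $p=V\mathbf 1$ and $r=\operatorname{tr}8W(I+8W)^{-1}$. Then $\|p\|^2=n$, and $p$ is within $\sqrt{n/6}$ of the span of at most $3r$ columns of $V$.*

*Proof.* We have $\|p\|^2=\mathbf 1\cdot W\mathbf 1=n$ and $VV^Tp=p$. Choose a set $J$ of columns with probability $\det(8W_{JJ})/\det(I+8W)$, and let $\Delta_J$ be the distance from $p$ to their span. Differentiating $\det(I+tW)=\sum_Jt^{|J|}\det W_{JJ}$ shows that $\mathbb E|J|=r$.

Now compute the coefficient of $t$ in $\det(I+8VV^T+tpp^T)$, first by expansion into Gram determinants and then by the rank-one formula:
$$\sum_J\det(8W_{JJ})\,\Delta_J^2=\det(I+8W)\;p\cdot(I+8VV^T)^{-1}p.$$
Hence $\mathbb E\Delta_J^2=n/9$. The variable $|J|/(3r)+6\Delta_J^2/n$ has mean $1$, so it is at most $1$ for some $J$. ∎

The identities in this proof are known from determinantal column sampling; see Dereziński, Khanna and Mahoney [7].

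## 3. The optimal size problem (OSP)

Theorem 1.1 comes from a trade-off between the number of cells and their size. Proposition 3.2 gives a construction, and Proposition 3.4 shows that its two exponents cannot both be improved by more than a constant factor.

### *A polytope in the ball can touch the sphere close to most points*

**Lemma 3.1.** *Let $d\ge2$ and $0<\theta\le1$. The unit ball of $\mathbb R^d$ contains a polytope $R$, with $0$ in its interior and at most $(100/\theta^2)^d$ facets, such that*
$$\int_S\operatorname{dist}(u,R\cap S)^2\,d\sigma(u)\le6\theta/d.$$

*Proof.* Put $q=d-1$ and
$$\Lambda=\bigcup_{j=1}^q\Bigl(\mathbb Z^q+\frac jq\mathbf 1\Bigr),\qquad f(t)=\sum_{j=1}^q\operatorname{dist}(t-j/q,\mathbb Z)^2.$$
Let $\mu^2=f(t_0)\le q/4$ be the maximum of $f$. Averaging over the $q$ cosets gives $\operatorname{dist}(\xi,\Lambda)^2\le\frac1q\sum_if(\xi_i)\le\mu^2$ for every $\xi\in\mathbb R^q$.

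Call $\xi$ a *hole* if its coordinates modulo $1$ are the numbers $t_0+i/q$, $1\le i\le q$, in some order. A hole is at distance exactly $\mu$ from each coset, and hence from $\Lambda$.

Suppose $\xi$ is uniform modulo $\mathbb Z^q$. Sort the fractional parts of the numbers $\xi_j-t_0$. The $i$th smallest has mean $i/(q+1)$ and variance at most $1/(4(q+2))$. Moving it to $i/q$, for each $i$, produces a hole. The mean squared distance moved is at most
$$\frac q{4(q+2)}+\frac q{(q+1)^2}\le\frac12.$$

Let $\Phi(\xi)=(2\xi,\|\xi\|^2-1)/(\|\xi\|^2+1)$ be the inverse stereographic projection, which is 2-Lipschitz. Scale $\Lambda$ and its holes by $h=\sqrt{\theta/d}$. By averaging over translations, we can translate them so that, for $u$ uniform on $S$, the mean squared distance from $\Phi^{-1}(u)$ to the holes is at most $h^2/2$. We keep the same names for the new sets and put $b=h\mu\le\frac12$. Every point is now within $b$ of $\Lambda$ and within $\frac12$ of a hole.

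Put $T=1+4/\theta$. For $(x,w)\in\mathbb R^q\times\mathbb R$ write $y=1+w$ and $z=1-w$. Define $R$ by
$$y\le T^2z,\qquad y\ge2p\cdot x-(\|p\|^2-b^2)z\quad(p\in\Lambda,\ \|p\|\le T+2).$$
The origin satisfies these inequalities strictly. The first one forces $z>0$, so together they say $F(x/z)\le y/z\le T^2$, where
$$F(\xi)=\max_p\,(2p\cdot\xi-\|p\|^2+b^2)=\|\xi\|^2+b^2-\min_p\|\xi-p\|^2.$$

For $\|\xi\|\le T+1$ we have $F(\xi)\ge\|\xi\|^2$, with equality at holes. The convex set $\{F\le T^2\}$ contains $0$ and misses the sphere of radius $T+1$, so it lies inside that sphere. Consequently $\|x\|^2\le yz=1-w^2$ on $R$, and $R$ lies in the unit ball. Moreover, $R$ contains $\Phi(\xi)$ for every hole with $\|\xi\|\le T$.

The points $u$ with $\|\Phi^{-1}(u)\|\le T-1$ therefore contribute at most $2h^2$ to the integral. The other points form a cap of measure at most $\frac12(\theta/2)^q\le\theta/d$, and contribute at most $4\theta/d$.

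By comparison of volumes, each coset supplies at most
$$(2\pi e/q)^{q/2}\bigl((T+3)/h\bigr)^q\le(48\,\theta^{-3/2})^q$$
points $p$. So $R$ has at most $1+q(48\,\theta^{-3/2})^q\le(100/\theta^2)^d$ facets. ∎

The lattice is a relative of $A_n^*$, and the sorting step is familiar from the geometry of that lattice [5].

### *Rotated products give a substitute*

**Proposition 3.2.** *Let $2\le d\le n$ be an integer, and suppose $0<\varepsilon\le1/730$ and $\theta=\varepsilon d\le1$. There is a $(1+730\varepsilon)$-substitute consisting of $k$ polytopes with at most $N$ vertices each, where*
$$N\le n\,(100/\theta^2)^{2d},\qquad k\le\varepsilon^{-2}\bigl(7/\sqrt\theta\bigr)^{n/d}.$$
*If $\theta\ge\frac12$, one can take $k\le\varepsilon^{-2}$.*

*Proof.* Split the coordinates into $m=\lfloor n/d\rfloor$ blocks of sizes $d_j\in[d,2d]$. Take a polytope $R_j$ from Lemma 3.1 in each block. For a positive unit vector $a\in\mathbb R^m$, the product $P_a=\prod_ja_jR_j$ lies in $B$, has $0$ in its interior, and has at most $n(100/\theta^2)^{2d}$ facets.

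Let $u=(u_1,\dots,u_m)$ be uniform on $S$. Put $a(u)=(\|u_j\|)_j$ and $\bar a=(\sqrt{d_j/n})_j$. The beta variable $\|u_j\|^2$ has mean $\bar a_j^2$ and variance at most $2d_j/n^2$. Hence
$$\mathbb E\|a(u)-\bar a\|^2\le\sum_j\operatorname{Var}(\|u_j\|^2)/\bar a_j^2\le2/d.$$
Let $y_j\in R_j$ be a unit vector nearest to $u_j/\|u_j\|$. The directions of the blocks are uniform and independent of their lengths. So the squared distance from $u$ to $(\|u_j\|y_j)_j$ has mean at most $6\theta/d=6\varepsilon$. By Markov's inequality, there is a set $A$ with $\sigma(A)\ge\frac12$ on which this distance is at most $5\sqrt\varepsilon$ and $\|a(u)-\bar a\|\le\sqrt{8/d}$.

Let $\mathcal N$ be a maximal $\sqrt\varepsilon$-separated set of positive unit vectors within $\sqrt{8/d}$ of $\bar a$. Then $|\mathcal N|\le(7/\sqrt\theta)^m$. If $\theta\ge\frac12$, take instead $\mathcal N=\{\bar a\}$, noting that $\sqrt{8/d}\le4\sqrt\varepsilon$. In either case, every $u\in A$ is within $\delta=9\sqrt\varepsilon$ of a unit vector $(a_jy_j)_j\in P_a$ with $a\in\mathcal N$.

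A fixed point of $S$ is farther than $\delta$ from a random rotation of $A$ with probability at most
$$\min\{\tfrac12,\,2e^{-n\delta^2/4}\}\le e^{-n\delta^2/8}.$$
Apply this to a $\delta$-net of at most $(3/\delta)^n$ points. A union bound shows that some $\lfloor8\delta^{-2}\ln(3/\delta)\rfloor+1\le\varepsilon^{-2}$ rotations of $A$ together come within $2\delta$ of every point of $S$.

Apply these rotations to all $P_a$ with $a\in\mathcal N$. Every $u\in S$ is within $3\delta$ of a unit vector in one of the resulting polytopes $P$. For the polar of that polytope,
$$\|u\|_{P^\circ}=\max_{y\in P}u\cdot y\ge1-\tfrac92\delta^2\ge\frac1{1+730\varepsilon}.$$
Each polar contains $B$, and its vertices correspond to the facets of $P$. The polars form the required substitute. ∎

The rotation step is the usual net argument, as in [3]. The balance between the block length $d$ and the number of blocks $n/d$ also occurs in depth-three circuits for parity; see [18].

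### *Gaussian mass in a cone does not concentrate near a line far from all sparse spans*

Let $K$ be the cone generated by linearly independent vectors $a_1,\dots,a_n$. Let $x$ be a unit vector and $\Pi$ the projection onto $x^\perp$. Denote the integral (2.1) by $Z(\beta)$. It decreases in $\beta$.

**Lemma 3.3.** *Let $250\le m\le n$. Suppose $x$ is at distance more than $\eta>0$ from the span of any $m$ of the $a_i$. Then*
$$Z(256\beta)\le e^{-m/10}Z(\beta)\qquad\text{for all }\beta\ge4/\eta^2.$$

*Proof.* Let $T_\beta$ fix $x$ and multiply $x^\perp$ by $\sqrt\beta$. After the change of variables $T_\beta$, it suffices to bound $Z(256)/Z(1)$ under the following assumption:

$(*)$ No span of at most $m$ generators contains a vector $x+w$ with $w\perp x$ and $\|w\|\le2$.

Let $\lambda>0$ minimize $\frac12\|\sum\lambda_ia_i\|^2-\sum\ln\lambda_i$. Let $V$ have columns $\lambda_ia_i$, and put $p=V\mathbf 1$ and $\Sigma=VV^T$. The optimality condition is $V^Tp=\mathbf 1$, so Lemma 2.3 applies. Let $r$ be as in that lemma.

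The points of $K$ are $g=p+V\zeta$ with $\zeta\ge-\mathbf 1$, and
$$\tfrac12\|g\|^2=\tfrac n2+\textstyle\sum_i\zeta_i+\tfrac12\|V\zeta\|^2.$$
Thus, with $\zeta$ distributed as in Lemma 2.2,
$$\frac{Z(256)}{Z(1)}=\frac{\mathbb E\exp\bigl(-\frac12\|V\zeta\|^2-\frac{255}2\|\Pi(p+V\zeta)\|^2\bigr)}{\mathbb E\exp\bigl(-\frac12\|V\zeta\|^2\bigr)}.$$
Put $T=T_{256}$ and $y=-\frac{255}{16}\Pi p$. Completing the square, the exponent in the numerator equals
$$-\tfrac12\|TV\zeta-y\|^2-\tfrac{255}{512}\|\Pi p\|^2.$$
Since $T^{-2}\succeq I/256$,
$$\det(I+T\Sigma T/8)=256^{n-1}\det(T^{-2}+\Sigma/8)\ge\det(I+32\Sigma)/256.$$
For each eigenvalue $t$ of $\Sigma$, put $v=8t/(1+8t)\in[0,1]$. Then $(1+32t)/(1+8t)=1+3v\ge4^v$, and the numbers $v$ sum to $r$. The two inequalities of Lemma 2.2 now give
$$\frac{Z(256)}{Z(1)}\le16\cdot2^{-r}\exp\Bigl(-\frac{255}{512}\|\Pi p\|^2\Bigr).\tag{3.1}$$

If $\|\Pi p\|^2\ge n/4$, the right side is at most $16e^{-m/9}$.

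Otherwise the lines through $p$ and $x$ make an angle below $30^\circ$. By Lemma 2.3, the line through $p$ also makes an angle below $30^\circ$ with a line in the span of at most $3r$ generators. That line contains a vector $x+w$ with $w\perp x$ and $\|w\|<\sqrt3$. By $(*)$, $3r>m$, and again the right side of (3.1) is at most $16e^{-m/9}$.

Finally, $16e^{-m/9}\le e^{-m/10}$ for $m\ge250$. ∎

The use of exponential variables centered at an analytic center comes from the maximum entropy method for volumes; see Barvinok and Rudelson [1].

### *A substitute has many cells or a large cell*

**Proposition 3.4.** *There is an absolute constant $\theta_0\in(0,\frac13]$ with the following property. Let $m$ be an integer with $250\le m\le n/2$, and suppose $0<\theta=\varepsilon n/m\le\theta_0$. If a $(1+\varepsilon)$-substitute consists of $k$ polytopes with at most $N$ vertices each, then*
$$N>n\,\theta^{-n/(30m)}\qquad\text{or}\qquad k\ge\theta^{-m/120}.$$

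*Proof.* Assume the first alternative fails. For one of the polytopes $Q$, put
$$A=\{u\in S:\|u\|_Q\ge1/(1+\varepsilon)\}.$$
The $k$ sets of this form cover $S$. It therefore suffices to show that $\sigma(A)\le\theta^{m/120}$.

Triangulate the boundary of $Q$ without new vertices. The cones $K$ over the $(n-1)$-simplices tile $\mathbb R^n$. Let $x_K$ be the outer unit normal of the facet containing the simplex. That facet's hyperplane is at distance at least $1$ from the origin, so $\|u\|_Q\le x_K\cdot u$ on $K$. Hence
$$\|u-x_K\|^2\le2\varepsilon\qquad(u\in A\cap K).\tag{3.2}$$
Put $\eta=\theta^{1/4}$, which is at least $\sqrt{2\varepsilon}$. Call $K$ *exceptional* if $x_K$ is within $\eta$ of the span of $m$ of its generators.

By (3.2), every point of $A$ in an exceptional cone is within $2\eta$ of one of at most $\binom Nm$ subspaces of dimension $m$. By (2.2) and the inequality $(en/m)^m\le e^n$, these points have total measure at most
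$$(eN/m)^m(4\eta)^{n/2}\le(2e)^n\,\theta^{\,n/8-n/30}.\tag{3.3}$$

For any other cone, apply Lemma 3.3 with $x=x_K$ repeatedly, starting at $\beta=4\theta^{-1/2}$. There is room for $\lfloor\log_{256}(\theta^{-1/2}/4)\rfloor$ steps before $\beta$ exceeds $1/\theta$. Since $10\ln256<56$,
$$Z(1/\theta)\le e^{m/10}\bigl(4\sqrt\theta\bigr)^{m/56}Z(1).$$
At $\beta=1/\theta$, (3.2) shows that the spherical integrand in (2.1) is at least $(1+2\varepsilon/\theta)^{-n/2}\ge e^{-m}$ on $A\cap K$. Therefore
$$\sigma(A\cap K)\le e^{11m/10}\bigl(4\sqrt\theta\bigr)^{m/56}\,\sigma(K\cap S).\tag{3.4}$$

The numbers $\sigma(K\cap S)$ sum to $1$. If $\theta_0$ is small enough, both (3.3) and the sum of the bounds (3.4) are at most $\frac12\theta^{m/120}$. ∎

### *Proof of Theorem 1.1*

Put $L=\sqrt n\,\ln\bigl(1+1/(\varepsilon\sqrt n)\bigr)$, so that $\ln(1+1/\varepsilon)\le L\le1/\varepsilon$. We must show that $\ln(s(n,\varepsilon)/n)$ has order $L$.

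*Upper bound.* Apply Proposition 3.2 with $\varepsilon'=\varepsilon/730$ and $d=\min\{\lceil\sqrt n\rceil,\lfloor1/\varepsilon'\rfloor\}$.

If $d=\lfloor1/\varepsilon'\rfloor$, then $\theta\ge\frac12$ and $\ln(kN/n)=O(1/\varepsilon)$. In this case $\varepsilon\sqrt n\ge1$, so $L\ge(\ln2)/\varepsilon$.

Otherwise $d=\lceil\sqrt n\rceil$ and $1\le1/\theta\le730/(\varepsilon\sqrt n)$. Then
$$\ln(kN/n)\le2\ln(1/\varepsilon')+O\bigl(\sqrt n\ln(2/\theta)\bigr)=O(L).$$

*Lower bound.* Take a $(1+\varepsilon)$-substitute of size $s$. Necessarily $s\ge n+1$. Split its H-cells into half-spaces, each of which is a W-cell of size $n+2$. Lemma 2.1 then gives a $(1+2\varepsilon)$-substitute of at most $s$ polytopes with at most $2s$ vertices each.

First let $n\ge n_0$, a large absolute constant, and assume $\varepsilon_0\le\theta_0/8$. Put
$$m=\bigl\lceil\max\{\sqrt n,\,2\varepsilon n/\theta_0\}\bigr\rceil,\qquad\theta=2\varepsilon n/m,\qquad L'=(n/m)\ln(1/\theta).$$
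If the second term attains the maximum, then $L'\ge\theta_0/(4\varepsilon)\ge\theta_0L/4$. Otherwise $\theta\le2\varepsilon\sqrt n\le\frac13$, and $L'\ge\frac12\sqrt n\ln\bigl(1/(2\varepsilon\sqrt n)\bigr)\ge L/4$.

By Proposition 3.4, either $2s\ge ne^{L'/30}$ or
$$\ln s\ge\frac m{120}\ln\frac1\theta\ge\frac{L'+\sqrt n}{240}\ge\frac{L'}{240}+\ln n.$$
Here we used $m\ge\sqrt n\ge n/m$. Since $L\ge\ln(1/\varepsilon_0)$, the factor $2$ in the first alternative is absorbed when $\varepsilon_0$ is small.

Now let $n<n_0$. The polytopes have at most $(2s)^{n+1}$ facets in all. The caps $\{u:x\cdot u\ge1-2\varepsilon\}$ around their normals $x$ cover $S$, and each has measure at most $(4\varepsilon)^{(n-1)/2}$. Hence $s\ge\frac12(4\varepsilon)^{-1/6}$. Since $L\le\sqrt{n_0}\ln(1+1/\varepsilon)$, this gives $s\ge ne^{cL}$ for small enough $c$ and $\varepsilon_0$. ∎

## 4. The optimal ratio problem (ORP)

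### *A ratio below $\sqrt{k/(k-1)}$ requires exponential size*

We prove Theorem 1.2(i). By Lemma 2.1, letting $\rho'$ decrease to $\rho$, we may assume that the cells $Q_1,\dots,Q_k$ are polytopes. We construct orthonormal vectors $v_1,\dots,v_k$ with
$$\|v_j\|_{Q_j}\le\sqrt{8k\ln N/n}.$$

Let $E$ be the orthogonal complement of $v_1,\dots,v_{j-1}$, so that $\dim E\ge n/2$. Each vertex of $Q_j\cap E$ is the only point of $E$ in some face of $Q_j$ of dimension below $k$. Such a face is determined by at most $k$ vertices. Hence $Q_j\cap E$ has at most $N^k$ vertices.

Let $T$ be the largest of their norms. The section contains the unit ball of $E$, so for a standard Gaussian vector $g$ in $E$,
$$\tfrac12\sqrt n\le\mathbb E\|g\|\le\mathbb E\max_{y\in Q_j\cap E}g\cdot y\le T\sqrt{2k\ln N}.$$
Take $v_j$ to be the direction of a longest vertex.

The unit vector $u=k^{-1/2}\sum_jv_j$ then satisfies, for every $j$,
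$$\|u\|_{Q_j}\le\|u-k^{-1/2}v_j\|+k^{-1/2}\|v_j\|_{Q_j}\le\sqrt{1-1/k}+\sqrt{8\ln N/n}.$$
At least one of these gauges is at least $1/\rho$. ∎

### *A ratio above $\sqrt{k/(k-1)}$ is achieved with linear size*

Fix a small $\eta>0$ with $1/\eta$ an integer. A *weight* is a diagonal $n\times n$ matrix $D$ with entries in $\{\eta,2\eta,\dots,1/\eta\}$. Put $\tau(D)=\operatorname{tr}D/n$. Let $U_1,\dots,U_k$ be independent uniform rotations, and define
$$\lambda(D_1,\dots,D_k)=\lambda_{\min}\Bigl(\sum_i\tau(D_i)\,U_i^TD_i^{-1}U_i\Bigr).$$

We use a theorem of Schultz [20]. Let $X_1,\dots,X_k$ be independent matrices from the Gaussian orthogonal ensemble (GOE), normalized to have the semicircle law $\omega$ on $[-2,2]$ as limit. On the Hilbert space whose orthonormal basis is the set of words in the letters $1,\dots,k$, let $\ell_i$ prefix the letter $i$, and put $x_i=\ell_i+\ell_i^*$. The theorem states that, for every noncommutative polynomial $p$,
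$$\|p(X_1,\dots,X_k)\|\longrightarrow\|p(x_1,\dots,x_k)\|$$
almost surely, where the norms are operator norms.

**Lemma 4.1.** *For all $n\ge n_1(k,\eta)$ and all weights $D_1,\dots,D_k$, we have $\lambda(D_1,\dots,D_k)\ge k-1-\eta$ with probability at least $\frac12$.*

*Proof.* Suppose this fails along a sequence of dimensions. By rotation invariance, we may assume the entries of each $D_i$ are in nondecreasing order. Pass to a subsequence on which the proportion of each value converges. Let $\phi_i$ be the nondecreasing step function on $[0,1]$ with the limiting proportions, extended by the value $1/\eta$ to the right of $1$. Then $\tau(D_i)\to\tau_i=\int_0^1\phi_i\ge\eta$.

Realize the GOE matrices as $X_i=U_i^T\Xi_iU_i$, with $\Xi_i$ diagonal, nondecreasing and independent of $U_i$. Let $H$ be the distribution function of $\omega$. For small $\kappa>0$ put
$$f_i(t)=\frac1\kappa\int_\kappa^{2\kappa}\phi_i(H(t)+v)\,dv.$$
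This function is continuous and at least $\eta$, and $c_i=\int f_i\,d\omega\le\tau_i+2\kappa/\eta$.

For large $n$, the $j$th entry of $D_i$ is at most $\phi_i(j/n+\kappa/2)$ for all $j$. By the semicircle law, $H((\Xi_i)_{jj})\ge j/n-\kappa/2$ for all $j$, with probability tending to $1$. On that event $D_i\preceq f_i(\Xi_i)$, and so
$$U_i^TD_i^{-1}U_i\succeq f_i(X_i)^{-1}.$$

Apply Schultz's theorem, with polynomial approximation, to a large multiple of $I$ minus $\sum\tau_if_i(X_i)^{-1}$. It shows that the least eigenvalue of this sum converges to the bottom of the spectrum of $\sum\tau_if_i(x_i)^{-1}$.

Each word is uniquely a power of $i$ followed by a word not beginning with $i$. This writes the Hilbert space as a tensor product in which $x_i$ acts on the first factor, with spectral measure $\omega$ at the empty word $\Omega$. In that factor, the Cauchy–Schwarz inequality gives
$$|\langle\xi,\Omega\rangle|^2\le c_i\,\langle\xi,f_i(x_i)^{-1}\xi\rangle.$$
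Thus $c_if_i(x_i)^{-1}\succeq I-P_i$, where $P_i$ projects onto the words beginning with $i$. Since $\sum P_i\preceq I$,
$$\sum_i\tau_if_i(x_i)^{-1}\succeq(k-1)\min_i(\tau_i/c_i)\,I.$$
For small $\kappa$ the constant on the right exceeds $k-1-\eta$. The event in the lemma then has probability tending to $1$, a contradiction. ∎

The last step is in the spirit of Lehner's bounds for sums of free operators [14].

*Proof of Theorem 1.2(ii).* Split the coordinates into blocks of sizes $d_j\in[d,2d]$, where $d$ is chosen below. Put
$$\nu(u)=\sum_j\sqrt{d_j/n}\,\|u_j\|\le\|u\|.$$
In each block take a polytope $K_j$ lying between the unit ball and its multiple by $1+\eta$, with a number of vertices bounded in terms of $d$ and $\eta$. Let $Q$ be the convex hull of the sets $\sqrt{n/d_j}\,K_j$. Its gauge lies between $\nu/(1+\eta)$ and $\nu$. So $Q$ contains $B$, and it has at most $C(d,\eta)\,n$ vertices.

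For fixed weights, $\lambda$ is a Lipschitz function on $SO(n)^k$ in the Hilbert–Schmidt metric, with a constant depending only on $k$ and $\eta$. Such a function deviates from its median by more than $\eta$ with probability at most $C_1e^{-c_1n}$, where $C_1,c_1>0$ depend only on $k$ and $\eta$ [17, Chapter 5].

There are at most $\eta^{-2kn/d}$ tuples of weights that are constant on blocks. Choose $d$ so that $2k\ln(1/\eta)/d<c_1$. By Lemma 4.1 and a union bound, for large $n$ there are rotations for which
$$\lambda(D_1,\dots,D_k)\ge k-1-2\eta\tag{4.1}$$
holds for all these tuples simultaneously.

To a unit vector $u$ we associate a weight $D$. Its entry on block $j$ is the least admissible value that is at least $\min\{\|u_j\|\sqrt{n/d_j},\,1/\eta\}$. Then
$$\tau(D)\le\nu(u)+\eta,\qquad u\cdot D^{-1}u\le\nu(u)+\eta.$$
Apply (4.1) at $u$, using the weights associated with $U_1u,\dots,U_ku$. This gives
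$$k\Bigl(\max_i\nu(U_iu)+\eta\Bigr)^2\ge k-1-2\eta.$$
The gauge of $\bigcap_iU_i^TQ$ on $S$ is therefore at least
$$\frac{\sqrt{(k-1-2\eta)/k}-\eta}{1+\eta},$$
which exceeds $1/\rho$ when $\eta$ is small. In each of the finitely many remaining dimensions, use $k$ copies of a single approximating polytope. ∎

## 5. Remark

Substitutes are, up to translation and a factor $2$ in $\varepsilon$, the only way to replace a ball by a fixed intersection of polyhedral cells in the meet problem. Let $v$ be the least scale at which a translate of $B$ meets given polyhedral targets. Replacing $B$ by a $(1+\varepsilon)$-substitute gives the linear program (HW, HW) of [9], with value in $[v/(1+\varepsilon),v]$.

Conversely, suppose an intersection $\mathcal Y$ has this guarantee whenever the targets are points. Every finite subset of $\mathcal Y$ then has circumradius at most $1+\varepsilon$, so $\mathcal Y$ lies in a ball of that radius. Taking finite subsets of $B$ as targets shows, by compactness, that $\mathcal Y$ contains a unit ball. The two centers are at most $\varepsilon$ apart, so a translate of $\mathcal Y$ is a $(1+2\varepsilon)$-substitute.

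By Theorem 1.1, for $\varepsilon\le\varepsilon_0/2$ such a replacement has size polynomial in $n$ precisely when $1/\varepsilon=O(\log n)$. At $\varepsilon=1/n$ its least size is $n^{\Theta(\sqrt n)}$. Ben-Tal and Nemirovski [2] reach that accuracy with a projection of a polyhedron having $O(n\log n)$ inequalities. For the ball, intersections of W-cells are thus far more compact than single cells and far less compact than projections.

Our constructions use random choices and are not explicit. We have not determined the best constants $c$ and $C$ in Theorem 1.1.
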